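# The Monte Carlo Cost of Cross-regularization: Lower Bounds for Noise Calibration under Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-regularization learns the scale $\sigma$ of injected noise from the validation log-loss of a prediction averaged over $K$ noisy passes. On ten classes, three to five passes were reported to give very large noise and calibrated predictions. We determine how far these findings extend in a solvable setting: one noisy normalized layer of width $W$ feeds a softmax head, the training features have collapsed to a simplex, and the number of classes $C\le W$ tends to infinity.

With $2\le K=C^{o(1)}$, noise that starts small cannot pass the Shannon limit $\sigma^2\sim W/(2\log C)$, whatever the validation data. If the validation features are also collapsed, with a fixed error rate, the noise reaches this limit but calibration fails. In that case no equilibrium is calibrated when $K\le C^{1-\delta}$, while an asymptotically calibrated one exists when $K\gg C\log C$. For fixed $K\ge2$, the learned model reports an error probability asymptotic to $m_K/(K\sqrt{\log C})$ regardless of its true error rate, where $m_K$ is the expected maximum of $K$ standard normals. In the same model, a quadratic score calibrates exactly with two passes.

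## 1 Introduction

Noise injection regularizes a network only if its scale is chosen well. Brito [1] learns this scale during training. The weights follow the training loss of a single noisy pass, and the scale follows the validation loss of an average of $K$ passes. The experiments give three striking findings: the noise grows to about 13 standard deviations, the predictions become calibrated, and accuracy saturates at three to five passes. The convergence and statistical theorems of [1] do not involve $K$, so they leave open how many passes calibration needs.

We show that it can need about one pass per class. Our example is a network whose training and validation features have collapsed to class vertices, with a fixed fraction of validation points at a wrong vertex. The example favours the method, because some noise level calibrates it exactly. Yet as the number of classes $C$ grows, every equilibrium with $K\le C^{1-\delta}$ has calibration error bounded away from zero. The exponent 1 is optimal.

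We also compute the equilibrium that is learned instead, for fixed $K\ge2$ and for $K=C^{\alpha}$ with $0<\alpha<1$. To leading order it does not depend on the validation error rate, and additional passes first make the overconfidence worse. For fixed $K$, the noise settles at the Shannon limit for transmitting the label through the layer. In this model, large noise is therefore a consequence of width and is not evidence of calibration.

## 2 Background and Related Work

### 2.1 Validation-Gradient Optimization

Luketina et al. [2] tune noise levels by differentiating the validation loss through one training step. Shaban et al. [3] and Vicol et al. [4] study the bias of such truncated gradients. Cross-regularization [1] instead obtains its signal by keeping the noise active during validation. This introduces a Monte Carlo bias, which those analyses do not treat.

### 2.2 Multi-sample Objectives

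The logarithm of an average of $K$ likelihoods is the importance-weighted objective of Burda et al. [5], which has been applied to injected noise in [6, 7]. Its bias is of order $1/K$ for a fixed model [8], and its weights degenerate in high dimension [9]. Chatterjee and Diaconis [10] determine the sample size that importance sampling needs. Recent measurements find that hundreds to thousands of passes are needed for the log-loss of Bayesian networks to converge [11].

The closest earlier idea comes from forecast verification. Ordinary scores of finite ensembles can reward overconfidence, and Ferro's fair scores [12] remove this effect. Our two-pass score is of that type.

These works suggest that estimating a probability of order $1/C$ takes about $C$ passes. They do not locate the zero of the noise gradient when the estimate is poor and the classifier is retrained at every noise level. To our knowledge, the equilibria found below and the resulting lower bound are new.

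### 2.3 Collapsed Representations and Channel Coding

Networks trained past interpolation tend to map each class to a vertex of a regular simplex [13]. Collapse is less complete on held-out data [14], so our first theorem allows general validation features.

A noisy simplex is a classical Gaussian channel code, with decoding threshold $\sqrt{2\log C}$ [15]. Its posterior is a random energy model [16, 17]. Lemmas A.1 and A.2 are standard estimates for that model, proved here for completeness.

## 3 Noise Cross-regularization Model

### 3.1 General Framework

A network produces a normalized feature $h\in\mathbb R^W$ with $\|h\|^2=W$ and $W\ge C$. Gaussian noise of variance $\sigma^2$ is added to each coordinate. An affine head and a softmax then give class probabilities $p$.

For a label $y$ and independent passes $p^1,\dots,p^K$, the two losses are
$$\mathcal L_{\rm train}=\mathbb E[-\log p_y],\qquad \mathcal L_{\rm val}=\mathbb E\Big[-\log\frac1K\sum_{k=1}^K p^k_y\Big],$$
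each averaged over its data set. The head descends $\mathcal L_{\rm train}$, and $\log\sigma$ descends $\mathcal L_{\rm val}$. We average probabilities because, if logits were averaged, Jensen's inequality would make $\sigma=0$ optimal for every head.

**Assumption 1 (Collapsed training features).** The training classes are balanced. Every training example of class $j$ has the fixed feature $\phi_j$, where $\langle\phi_j,\phi_l\rangle=-W/(C-1)$ for $j\ne l$.

### 3.2 Reduction to a Gaussian Channel

The training loss is convex in the head. It is minimized exactly when the head outputs the posterior of the label, which has weights $\phi_j/\sigma^2$. Put
$$\mu^2=\frac{C}{C-1}\frac{W}{\sigma^2},\qquad \lambda=\sqrt{2\log C},\qquad s_j=\frac{C-1}{CW}\langle\phi_j,h\rangle .$$
The *scores* $s_j$ of a feature $h$ sum to zero and satisfy $\|s\|\le1$.

Freeze the optimal head and multiply the noise by $t$. Up to a common shift, the logits are distributed as
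$$\mu^2s+\mu t\,\xi,\qquad \xi\sim\mathcal N(0,I_C).$$
Differentiating at $t=1$ gives one example's validation gradient with respect to $\log\sigma$:
$$G_y=\mu\,\mathbb E\sum_{k=1}^K w_k\big(\langle p^k,\xi^k\rangle-\xi^k_y\big),\qquad w_k=\frac{p^k_y}{\sum_l p^l_y}.\tag{1}$$

Let $G$ be the average of (1) over the validation set. An *equilibrium* is a noise level at which $G=0$. These are exactly the fixed points of the alternating updates with expected gradients, for any learning rates.

The *noise flow* is $d\log\sigma/d\tau=-G$, with the head kept optimal. The *learned noise* $\sigma_*$ is the smallest equilibrium. Whenever we use $\sigma_*$, we prove that it exists and that $G<0$ below it. The flow therefore converges to $\sigma_*$ from every smaller initial value.

### 3.3 Calibration

**Assumption 2 (Collapsed validation features).** Every validation feature is one of the $\phi_j$. A fixed fraction $r\in(0,1)$ of them lie at the vertex of a wrong class.

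It does not matter which classes are confused. By symmetry, call the predicted class 1 and the label of a misclassified example 2. The logits are then $\mu^2\mathbf 1_1+\mu t\xi$, where $\mathbf 1_j$ is the $j$th coordinate vector, and
$$G=(1-r)G_1+rG_2 .$$
The noise-averaged prediction has confidence $A=\mathbb Ep_1$ and accuracy $1-r$. Its *calibration error* is $|A-(1-r)|$.

## 4 Theoretical Analysis

We first bound the noise level, then prove the lower bound on $K$, identify the learned equilibrium, and show what suffices for calibration. Limits are taken as $C\to\infty$. The proofs are in Appendix A.

**Theorem 4.1 (Noise Ceiling).** *Suppose Assumption 1 holds, $K\ge2$ and $\log K=o(\log C)$.*

*(a) Fix $\delta\in(0,1/2)$. For large $C$ and every validation set, $G>0$ at $\mu=(1-\delta)\lambda$. A noise flow started at lower noise never crosses this level.*

*(b) Fix $a,\gamma,r\in(0,1]$. Suppose that:*

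- *every validation example has top score at least $a-o(1)$, exceeding its other scores by at least $\gamma$;*
- *at least a fraction $r$ have top score at most $a+o(1)$;*
- *at least a fraction $r$ are misclassified.*

*Then*
$$\sigma_*^2=(1+o(1))\frac{a^2W}{2\log C}.$$
*For each fixed $\delta>0$, every example with top score at least $a+\delta$ receives confidence $1-o(1)$ at $\sigma_*$, whether it is right or wrong.*

The level $W/(2\log C)$ is the Shannon limit. The layer carries at most $W/(2\sigma^2)$ nats, so by Fano's inequality no features and no decoder give vanishing single-pass error at a fixed multiple above it. Under Assumption 2 we have $a=1$, and the method attains the limit.

Calibration is more demanding. The confidence moves from 0 to 1 within the narrow window $\mu=\lambda+O(1)$, and the gradient must vanish inside that window.

**Theorem 4.2 (Monte Carlo Lower Bound).** *Suppose Assumptions 1 and 2 hold. Fix $\delta>0$ and let $K\le C^{1-\delta}$. Then every equilibrium has calibration error at least $\min(r,1-r)-o(1)$. If $K\ge2$, the learned noise has confidence $1-o(1)$ and hence calibration error $r-o(1)$.*

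The cause is visible in (1). On a misclassified example, the best of $K$ passes lifts the true class by about $\sqrt{2\log K}$, which rewards noise. When the predicted class is overturned, the winner is the luckiest of $C$ rivals, with lift about $\sqrt{2\log C}$, which penalizes noise. For $K\le C^{1-\delta}$ the penalty is larger throughout the window.

**Theorem 4.3 (Exact Equilibrium).** *Suppose Assumptions 1 and 2 hold, and let $A_*$ be the confidence at $\sigma_*$.*

*(a) For fixed $K\ge2$, with $m_K$ the expected maximum of $K$ independent standard normals,*
$$1-A_*=(1+o(1))\frac{m_K}{K\sqrt{\log C}}.$$

*(b) If $K=C^{\alpha+o(1)}$ with $0<\alpha<1$, put $x_\alpha=\frac12\big(\sqrt{2\alpha-\alpha^2}-\alpha\big)$. Then*
$$\sigma_*^2=(1+o(1))\frac{W}{2(1+x_\alpha)^2\log C},\qquad 1-A_*=C^{-x_\alpha^2+o(1)}.$$

Neither formula contains the error rate $r$. The function $x_\alpha$ vanishes at both ends of $(0,1)$ and peaks at $\alpha=1-1/\sqrt2$. Increasing the number of passes from a constant to about $C^{0.29}$ therefore makes the overconfidence worse.

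**Theorem 4.4 (Sharpness).** *Suppose Assumptions 1 and 2 hold and $K/(C\log C)\to\infty$. Then for large $C$ there is an equilibrium with calibration error $o(1)$.*

The cost comes from the logarithm of the average, and a different validation score avoids it.

**Proposition 4.5 (Two-Pass Calibration).** *Suppose Assumptions 1 and 2 hold with $1-r>1/C$. Replace the validation loss by $\mathbb E\langle p^1-\mathbf 1_y,\,p^2-\mathbf 1_y\rangle$. Then, for every $C\ge2$, the noise flow converges from any positive initial noise to an exactly calibrated equilibrium.*

## 5 Neural Network Regularization

### 5.1 Noise Tolerance and Calibration

For $W=512$ and $C=10$, the Shannon limit is $\sigma\approx10.5$, the order of the noise reported in [1]. For $K=3$ and $C=10$, the formula in Theorem 4.3(a) gives a reported error probability of about $0.19$. The calibration experiment in [1] has error rate $0.205$.

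Asymptotic formulas cannot be trusted at ten classes, and we do not claim that they explain these measurements. They do suggest a test: vary the error rate and the number of classes, and check which of the two the reported confidence follows.

### 5.2 Scope

The networks of [1] inject noise in many layers and apply a nonlinearity after it. We treat one noisy layer directly before an unpenalized head, with fixed features and expected gradients. Theorem 4.2 rules out any calibration guarantee with $K\le C^{1-\delta}$ for a class of problems containing this example. It does not say that every network is miscalibrated.

Theorem 4.4 gives the existence of a calibrated equilibrium. We do not prove that the flow reaches it from small noise.

## 6 Conclusion

With collapsed features and many classes, large noise and calibration have very different costs. Two passes take the noise to the Shannon limit, while a calibrated equilibrium of the averaged log-loss requires $C^{1-o(1)}$ passes. An unbiased quadratic score reduces that requirement to two. Extending these results to several noisy layers remains open.

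## Appendix A Theoretical Analysis

Write $R=\mu-\lambda$, $b=\mu/\lambda$ and $\omega=\lambda^{-1/2}$. Let $\Phi$ be the standard normal distribution function. The letter $c$ denotes positive constants that may depend on fixed parameters.

An event is *likely* if its complement has probability at most $C^{-c}$. For $K\le C$, the maximum of $|\xi^k_j|$ over all passes and classes has $L^q$ norm $O(\lambda)$ for every fixed $q$. By Cauchy–Schwarz, the complement of a likely event therefore contributes $o(1)$ to $G_y/\mu$.

We prove asymptotic statements along arbitrary sequences of parameters, passing to subsequences when needed. This makes them uniform over the stated ranges.

### A.1 Softmax Estimates

For a set $I$ of at least $C/2$ classes, define
$$M=\max_{j\in I}\xi_j,\qquad F_\beta=\frac1\beta\log\sum_{j\in I}e^{\beta\xi_j},\qquad U_\beta=\sum_{j\in I}\xi_je^{\beta(\xi_j-F_\beta)}.$$
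Then $U_\beta\le M\le F_\beta$, and $F_\beta$ is nonincreasing in $\beta$. Call $I$ *$\delta$-typical* if both $U_\mu$ and $F_\mu$ lie within $\delta\lambda$ of $\lambda$.

**Lemma A.1.**

(i) $\mathbb P\big(F_\beta\ge\lambda+\frac{(\lambda-\beta)^2}{2\beta}+z\big)\le e^{-\beta z}$ for $z\ge0$.

(ii) $\mathbb P(M<\lambda-\omega)\le C^{-10}$ for large $C$.

(iii) If $R$ is bounded below, then for each fixed $\delta>0$ it is likely that $I$ is $\delta$-typical.

*Proof.* Part (i) is Markov's inequality, since $\mathbb Ee^{\beta F_\beta}\le e^{(\lambda^2+\beta^2)/2}$. For (ii), the probability is at most
$$\exp\big(-|I|\,\Phi(\omega-\lambda)\big)\le\exp\big(-ce^{\sqrt\lambda/2}/\lambda\big)\le C^{-10}.$$

For (iii), fix $\eta\in(0,1/4)$ and take $\beta=(1-\eta)\lambda$. By (i) and (ii), it is likely that $M\ge\lambda-\omega$ and $F_\mu\le F_\beta\le(1+2\eta^2)\lambda$. The function $\beta\mapsto\beta F_\beta$ is convex with derivative $U_\beta$, and $\mu-\beta\ge\eta\lambda/2$ for large $C$. Hence
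$$U_\mu\ge\frac{\mu M-\beta F_\beta}{\mu-\beta}\ge M-\frac2\eta(F_\beta-M)\ge(1-7\eta)\lambda .$$
Take $\eta$ small compared with $\delta$. ∎

### A.2 Confidence

Under Assumption 2, take $I=\{2,\dots,C\}$. Then
$$1-p_1=\operatorname{sigmoid}\big(\mu(F_\mu-\mu-\xi_1)\big),\tag{2}$$
where $F_\mu$ is independent of $\xi_1$.

**Lemma A.2.**

(i) $A$ is continuous and nondecreasing in $\mu$, with limits $1/C$ and $1$.

(ii) If $|R|\le\lambda^{1/5}$ and $J=\{\xi_1<-R-2\omega\}$, then $\mathbb E|1-p_1-1_J|=o(\Phi(-R))$. Both $\mathbb P(J)$ and $1-A$ equal $(1+o(1))\Phi(-R)$.

(iii) If $0\le R\le\lambda$ and $C$ is large, then $\frac13\Phi(-R-1)\le1-A\le e^{-R^2/2}$.

*Proof.* (i) Send a uniformly random vertex $Y$ through the channel. The head outputs the posterior of $Y$, so $A=\mathbb Ep_Y=\mathbb E\|p\|^2$. Adding further noise replaces the posterior by a conditional expectation of it. Jensen's inequality then gives monotonicity. Continuity and the limits follow from dominated convergence.

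(ii) Apply Lemma A.1(i) with $\beta=\min(\mu,\lambda)$ and $z=\omega/2$, together with Lemma A.1(ii). This gives $|F_\mu-\lambda|\le\omega$ outside an event of probability $e^{-c\sqrt\lambda}$.

When this bound holds, (2) is within $e^{-c\sqrt\lambda}$ of 1 on $J$, and within $e^{-c\sqrt\lambda}$ of 0 on $\{\xi_1>-R+2\omega\}$. In the stated range,
$$\Phi(-R\pm2\omega)=(1+o(1))\Phi(-R)\gg e^{-c\sqrt\lambda},$$
and the claims follow.

(iii) Expression (2) is at least $1/2$ when $M\ge\lambda-1$ and $\xi_1\le-R-1$. This gives the lower bound. It is also at most $e^{R(F_\lambda-\mu-\xi_1)}$. Jensen's inequality gives $\mathbb Ee^{RF_\lambda}\le e^{R\lambda}$, so
$$1-A\le e^{R\lambda-R\mu+R^2/2}=e^{-R^2/2}.\qquad\blacksquare$$

Parts (i) and (ii) show that $A$ stays bounded away from 0 and 1 exactly when $R$ stays bounded.

### A.3 Small Noise

**Lemma A.3.** Let $2\le K\le C$ and $\mu\ge1$. Consider an example with arbitrary scores. Suppose that for some class $j$ it is likely that $p^k_j\ge1-C^{-c}$ in all passes. Then $G_y/\mu=o(1)$ if $y=j$, and $G_y/\mu\le-c_0+o(1)$ otherwise. Here $c_0>0$ is an absolute constant.

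*Proof.* We have
$$|\langle p,\xi\rangle-\xi_j|\le2(1-p_j)\|\xi\|_\infty,\tag{3}$$
which settles the case $y=j$.

For $y\ne j$, put $D_k=\xi^k_y-\xi^k_j$. The weights satisfy $w_k\propto p^k_je^{\mu D_k}$, so
$$G_y/\mu=-\mathbb E\frac{\sum_kD_ke^{\mu D_k}}{\sum_ke^{\mu D_k}}+o(1).$$
By convexity, the fraction is at least $\mu^{-1}\log\big(K^{-1}\sum_k e^{\mu D_k}\big)$. This expression is nondecreasing in $\mu$. Its expectation is nondecreasing in $K$, by Jensen's inequality as in [5]. The expectation is therefore at least its value at $\mu=1$ and $K=2$, which is
$$c_0=\mathbb E\log\cosh\big((D_1-D_2)/2\big)>0.\qquad\blacksquare$$

Under Assumption 2 with $K\le C$, it is likely that every pass has $\xi_1\ge-1.1\lambda$ and $F_\lambda\le1.6\lambda$. By (2) and Lemma A.3, for large $C$,
$$G<0\qquad\text{whenever }\mu\ge3\lambda\text{ and }2\le K\le C.\tag{4}$$

### A.4 Proof of Theorem 4.1

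**Step 1 (Positive gradient).** Fix $b>1/2$ and a small $\eta>0$. Consider an example with top score $s_*\in[0,1]$, and let $Z(t)=\sum_je^{\mu^2s_j+\mu t\xi_j}$. Convexity of $\log Z$ gives
$$\mu\langle p,\xi\rangle\ge\log Z(1)-\log Z(0).$$

At most $\eta^{-2}$ classes have $|s_j|>\eta$. Hence
$$\log Z(0)\le\max\big(\mu^2s_*,\ \lambda^2/2+\eta\mu^2\big)+O(1).$$
Apply Lemma A.1(ii) to the classes with $|s_j|\le\eta$. It is likely that every pass has
$$\log Z(1)\ge\max\big(\mu^2s_*+\mu\xi_{\rm top},\ \mu(\lambda-\omega)-\eta\mu^2\big).$$

For any one class $j$, we have $\mathbb E\max_k|\xi^k_j|\le\sqrt{2\log(2K)}=o(\lambda)$. Using this for the top class and for the label in (1) gives
$$G_y/\lambda^2\ge\max(b^2s_*,b)-\max(b^2s_*,\tfrac12)-2\eta b^2-o(1),$$
uniformly over examples.

The difference of the two maxima is nonnegative. If $bs_*\le1-\delta$, it is at least $\min(b\delta,b-\frac12)$. Taking $b=1-\delta$ and $\eta$ small proves (a). Under the hypotheses of (b), taking $b=(1-\delta)/a$ and $\eta$ small gives $G>0$ at that value of $b$.

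**Step 2 (Negative gradient).** Assume the hypotheses of (b), and let $\mu a\ge(1+\delta)\lambda$. In particular $\mu\ge\lambda$. Choose $0<\eta\le\gamma/4$ so small that
$$(1-2\eta/a)(1+\delta)\ge1+3\eta.$$

Since $K=C^{o(1)}$, it is likely that two bounds hold in every pass. The boundedly many classes with $s_j>\eta$ have $|\xi_j|\le\eta\lambda$. Also $F_\lambda\le(1+\eta)\lambda$, with $I$ the set of all classes.

The top logit then exceeds that of each other class with $s_j>\eta$ by at least $\mu\gamma\lambda/2$. The top logit is at least $\mu^2(a-\eta)-\mu\eta\lambda$, while the remaining classes contribute at most $e^{\mu^2\eta+\mu(1+\eta)\lambda}$ to $Z(1)$. The two exponents differ by at least $\mu\eta\lambda$.

Thus the top class has probability at least $1-C^{-c}$ in every pass. Lemma A.3 gives $G/\mu\le-rc_0+o(1)<0$.

**Step 3 (Conclusion).** The largest zero of $G$ in $\mu$ lies between $(1-\delta)\lambda/a$ and $(1+\delta)\lambda/a$. Since $\delta$ is arbitrary, this gives the formula for $\sigma_*$. For the confidence claim, apply the domination estimate of Step 2 with $a+\delta$ in place of $a$. ∎

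Assumptions 1 and 2 hold in the rest of the appendix.

### A.5 Few Passes

Take $I=\{2,\dots,C\}$ and let $U^k$ be the value of $U_\mu$ in pass $k$. Put $D_k=\xi^k_2-\xi^k_1$ and
$$T_y=\mathbb E\sum_kw_k(1-p^k_1)(U^k-\xi^k_1),$$
where the weights $w_k$ are those of label $y$. Since $\langle p,\xi\rangle=\xi_1+(1-p_1)(U_\mu-\xi_1)$, equation (1) becomes
$$G_1/\mu=T_1,\qquad G_2/\mu=T_2-\mathbb E\sum_kw_kD_k.\tag{5}$$

**Lemma A.4.** If $K=C^{o(1)}$ and $R$ is bounded, then $G>0$ for large $C$.

*Proof.* For each fixed $\delta$, it is likely that $I$ is $\delta$-typical in all passes. Also $\mathbb E\max_k(|\xi^k_1|+|\xi^k_2|)=o(\lambda)$. By (5),
$$G_y/(\mu\lambda)=\mathbb E\sum_kw_k(1-p^k_1)+o(1).$$
In particular $G_1/(\mu\lambda)\ge-o(1)$.

For $y=2$, condition on all variables except $\xi^k_1$. Both $w_k$ and $1-p^k_1$ are nonincreasing in $\xi^k_1$, so their conditional covariance is nonnegative. When $M^k\ge\lambda-1$, equation (2) shows that the conditional mean of $1-p_1^k$ is at least $\Phi(-R-1)/2$. It is likely that $M^k\ge\lambda-1$ for all $k$.

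Summing over $k$ gives $G_2/(\mu\lambda)\ge\Phi(-R-1)/2-o(1)$. Since $r>0$ is fixed, $G>0$. ∎

**Lemma A.5.** Fix $K\ge2$, let $R\to\infty$, and put $u=1-A$. Then
$$G/\mu=r\big((1+o(1))K\lambda u-\sqrt2\,m_K\big)+o(1).$$

*Proof.* **Step 1 (Reward).** We have $u\to0$, so each $p^k_1$ tends to 1 in probability. For $y=2$, the weights $w_k\propto p_1^ke^{\mu D_k}$ therefore concentrate on the largest $D_k$. Dominated convergence gives $\mathbb E\sum_k w_kD_k\to\sqrt2\,m_K$.

**Step 2 (Penalty).** If $u\le\lambda^{-2}$, truncating $\|\xi\|_\infty$ at $10\lambda$ gives $|T_y|=O(\lambda u)+o(1)=o(1)$. The formula then follows from (5).

Otherwise, Lemma A.2 gives $R=O(\sqrt{\log\lambda})$. For each fixed $\delta$, it is likely that $|U^k-\xi_1^k-\lambda|\le\delta\lambda$ in all passes. Let $J$ be the event of Lemma A.2(ii) for pass 1. Exchangeability of the passes and that lemma give
$$T_y=K\lambda u\big(\mathbb E[w_1\mid J]+o(1)\big)+o(1).$$

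Given $J$, Lemma A.2(ii) shows that $p^1_1\to0$ in probability. All variables other than $\xi^1_1$ keep their laws, so $p^k_1\to1$ for $k\ge2$. For $y=1$ this gives $w_1\to0$.

For $y=2$, use
$$p^1_2=(1-p^1_1)e^{\mu(\xi^1_2-F^1_\mu)},\qquad p^k_2=p^k_1e^{\mu(D_k-\mu)}.$$
Given $J$, the quantity $\mu^{-1}\log p^k_2$ equals $-\lambda+O_P(1)$ for $k=1$ and $-\lambda-R+O_P(1)$ for $k\ge2$. Since $R\to\infty$, we get $w_1\to1$. Substituting into (5) completes the proof. ∎

### A.6 Polynomially Many Passes

**Lemma A.6.** Let $K=C^{\alpha+o(1)}$ with $0<\alpha<1$. Suppose $R$ is bounded below and $\mu/\lambda$ converges to $b\in[1,3]$. Put
$$x=\min\big(b-1,\sqrt{\alpha/2}\big),\qquad v=\sqrt{\alpha-x^2}.$$
Then
$$\frac{G}{\mu\lambda}\to r\,\frac{v-x-\alpha}{v}.$$

*Proof.* **Step 1 (Correct examples).** Here $A\ge c$. By Chebyshev's inequality, it is likely that $K^{-1}\sum_kp^k_1\ge A/2$. Then (3) gives
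$$|G_1|\le\frac{4\mu}{A}\,\mathbb E\big[p_1(1-p_1)\|\xi\|_\infty\big]+o(1).$$
Integrating (2) over $\xi_1$ shows that $\mathbb Ep_1(1-p_1)\le1/\mu$. Truncating $\|\xi\|_\infty$ at $10\lambda$ yields $G_1=O(\lambda)=o(\mu\lambda)$.

**Step 2 (Dominant passes).** Now let $y=2$ and $I=\{3,\dots,C\}$. Put $X=-\xi_1/\lambda$ and $V=\xi_2/\lambda$. The pair $(X,V)$ has density $C^{-X^2-V^2+o(1)}$ and is independent of the coordinates in $I$. When $X$, $V$ and $F_\mu/\lambda$ are bounded,
$$\log_Cp_2=2b\big(V-\max\{V,\ b-X,\ F_\mu/\lambda\}\big)+o(1).\tag{6}$$

Let $\mathbb D_\alpha=\{X^2+V^2\le\alpha\}$, and define
$$\psi=2b\big(V-\max\{b-X,1\}\big),\qquad\Psi=\psi+\alpha-X^2-V^2 .$$
On $\mathbb D_\alpha$ we have $V<1\le b$, so $\Psi$ is strictly increasing in $V$. Its maximum therefore lies on the upper semicircle, where
$$\Psi=2b\big(\sqrt{\alpha-X^2}+\min(X,b-1)-b\big).$$
The unique maximizer is $(x,v)$. Call the maximum value $\psi_*$.

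Fix a small $\delta>0$. Call a pass *good* if its $(X,V)$ is within $\delta$ of $(x,v)$ and $I$ is $\delta$-typical in it. Call it *bad* otherwise. By compactness and Lemma A.1(iii), there is $\kappa>0$ such that, for all sufficiently small $\eta>0$:

- $\Psi\le\psi_*-2\kappa$ on the part of $\mathbb D_{\alpha+\eta}$ outside the $\delta$-ball;
- $\Psi\le\psi_*+O(\eta)$ on $\mathbb D_{\alpha+\eta}$;
- $I$ fails to be $\delta$-typical with probability at most $C^{-2\kappa}$.

Fix $\eta$ much smaller than $\kappa$. It is likely that all passes lie in $\mathbb D_{\alpha+\eta}$ and have $M\ge\lambda-1$. Then $p_2\le C^{\psi+o(1)}$ in every pass.

Integrating against the density, the expected sum of $C^\psi$ over the bad passes in $\mathbb D_{\alpha+\eta}$ is at most $C^{\psi_*-2\kappa+O(\eta)+o(1)}$. By Markov's inequality, it is likely that
$$\sum_{k\text{ bad}}p^k_2\le C^{\psi_*-\kappa}.$$

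Conversely, take a fixed ball inside $\mathbb D_{\alpha-\eta}$ whose points are within $O(\eta)$ of $(x,v)$. Each pass falls in this ball with $I$ being $\eta$-typical with probability at least $C^{-\alpha+\eta/2}$. It is thus likely that some pass does so. By (6), that pass has $p_2\ge C^{\psi_*-O(\eta)}$. Together, the two bounds show that it is likely that
$$\sum_{k\text{ bad}}w_k\le C^{-\kappa/2}.\tag{7}$$
Good passes have $p_2\le C^{-c}$ because $v<1$. Hence $\mathbb E\sum_kw_kp^k_2\to0$.

**Step 3 (Weight of the predicted class).** When $x=b-1$, the dominant passes lie where class 1 ties with its rivals. Large deviations do not determine $p_1$ there, so we use integration by parts. Define
$$f_k=-\log(1-w_k)=\log\Big(1+\frac{p^k_2}{\sum_{l\ne k}p^l_2}\Big).$$
Then $\partial f_k/\partial\xi^k_j=\mu w_k(1_{j=2}-p^k_j)$. Gaussian integration by parts gives
$$\mathbb E\sum_kf_kV_k=\frac\mu\lambda\,\mathbb E\sum_kw_k(1-p^k_2),\qquad \mathbb E\sum_kf_kX_k=\frac\mu\lambda\,\mathbb E\sum_kw_kp^k_1.\tag{8}$$

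We have $f_k\le2w_k$ when $w_k\le1/2$, and at most one weight exceeds $1/2$. It follows that $\sum_kf_k\le3+\max_k(-\log p^k_2)$. Every fixed moment of this bound is polylogarithmic in $C$. By (7), bad passes and complements of likely events therefore contribute $o(1)$ to the left sides of (8).

With $m=\mathbb E\sum_kf_k$, the identities become
$$(v+O(\delta))\,m=b+o(1),\qquad(x+O(\delta))\,m=b\,\mathbb E\sum_kw_kp^k_1+o(1).$$
The first shows that $m$ is bounded. Dividing, and then letting $\delta\to0$, gives
$$\mathbb E\sum_kw_kp^k_1\to x/v.$$

**Step 4 (Gradient).** In a good pass,
$$\frac{\langle p,\xi\rangle-\xi_2}{\lambda}=-xp_1+(1-p_1)-v+O(\delta)+o(1).$$
By (7) and Step 3,
$$\frac{G_2}{\mu\lambda}\to-\frac{x^2}{v}+1-\frac xv-v=\frac{v-x-\alpha}{v}.$$
Combining this with Step 1 proves the lemma. ∎

### A.7 Proofs of Theorems 4.2 and 4.3

**Theorem 4.2, first claim.** Pass to a subsequence on which $\log K/\log C\to\alpha\in[0,1-\delta]$. We claim that $G>0$ for large $C$ whenever $R$ is bounded.

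For $\alpha=0$ this is Lemma A.4. For $\alpha>0$, Lemma A.6 applies with $b=1$, $x=0$ and $v=\sqrt\alpha$. It gives the positive limit $r(1-\sqrt\alpha)$.

Every sequence of equilibria therefore has $|R|\to\infty$. By Lemma A.2, $\min(A,1-A)\to0$. The calibration error is thus at least $\min(r,1-r)-o(1)$.

**Theorem 4.2, second claim.** Let $K\ge2$. By (4) and the positivity just proved, $G$ has a largest zero $\mu_*<3\lambda$. For each fixed $R_0$, this zero exceeds $\lambda+R_0$ once $C$ is large. Hence $\mu_*-\lambda\to\infty$ and $A_*\to1$.

**Theorem 4.3(a).** Since $\mu_*-\lambda\to\infty$, Lemma A.5 applies at $\mu_*$. Setting $G=0$ gives $K\lambda(1-A_*)\to\sqrt2\,m_K$, which is the stated formula.

**Theorem 4.3(b).** Let $b\in[1,3]$ be a limit point of $\mu_*/\lambda$. Lemma A.6 forces $v-x=\alpha$. In particular $v>x$, so $x<\sqrt{\alpha/2}$ and $x=b-1$.

The equation $x^2+(x+\alpha)^2=\alpha$ has $x_\alpha$ as its only nonnegative root. Thus $\mu_*/\lambda\to1+x_\alpha$, which gives $\sigma_*$. Lemma A.2(iii) with $R=(x_\alpha+o(1))\lambda$ gives $1-A_*$. ∎

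### A.8 Proofs of Theorem 4.4 and Proposition 4.5

**Step 1 (Noise lowers confidence).** Let $A'$ be the derivative of $\mathbb Ep_1$ in $t$ at $t=1$, with the head frozen. The Laplacian of $p_1$ in the logits is $2p_1(\|p\|^2-p_1)$. Apply the heat equation, and use again that $p$ is the posterior of a uniform vertex $Y$:
$$A'=2\mu^2\,\mathbb E\big[p_Y(\|p\|^2-p_Y)\big]=-2\mu^2\,\mathbb E\sum_jp_j\big(p_j-\|p\|^2\big)^2<0.\tag{9}$$
The last sum is symmetric in the classes, so it may be evaluated with $Y=1$.

If $p_1\in[0.6,0.7]$, then $p_1-\|p\|^2\ge(1-p_1)(2p_1-1)\ge0.06$. By (2), this event confines $\xi_1$ to an interval of length $c/\mu$ near $F_\mu-\mu$. For bounded $R$, that location is bounded with probability tending to one. The event then has probability at least $c/\mu$. Hence $A'\le-c\lambda$ for bounded $R$.

**Step 2 (Many passes).** Let $R$ be bounded. Put $Q=p_y$, $Q'=\partial_tp_y$ and $g=\mathbb EQ'/\mathbb EQ$. For both labels, $\mathbb EQ\ge c/C$ and $|Q'|\le2\mu Q\|\xi\|_\infty$. Truncation at $\|\xi\|_\infty\le10\lambda$ gives
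$$|g|=O(\mu\lambda),\qquad\mathbb E(Q'-gQ)^2=O(\mu^2\lambda^2\,\mathbb EQ).$$

Let bars denote averages over the passes, so that $G_y=-\mathbb E[\bar Q'/\bar Q]$. The variable $Q'-gQ$ has mean zero. The event $\bar Q\ge\mathbb EQ/2$ therefore contributes $O(\mu\lambda\sqrt{C/K})$ to $\mathbb E|\bar Q'/\bar Q-g|$.

Its complement has probability $O(C/K)$ by Chebyshev's inequality. Since $|\bar Q'/\bar Q|\le2\mu\max_{k,j}|\xi^k_j|$, Cauchy–Schwarz bounds the complement's contribution by $O\big(\mu\sqrt{(C/K)\log(KC)}\big)$. Both contributions are $o(\lambda)$ when $K/(C\log C)\to\infty$.

By symmetry, $g=A'/A$ for $y=1$ and $g=-A'/(1-A)$ for $y=2$. Therefore
$$G=A'\,\frac{A-(1-r)}{A(1-A)}+o(\lambda).$$
By Step 1 and Lemma A.2(ii), $G$ has opposite signs at $R=\Phi^{-1}(1-r)\pm\delta$, for each fixed $\delta>0$ and large $C$. Continuity gives a zero between these points. Letting $\delta\to0$ slowly proves Theorem 4.4.

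**Step 3 (Two passes).** By independence, the quadratic score equals $\|\mathbb Ep-\mathbf 1_y\|^2$. The vector $\mathbb Ep$ has entry $A$ on class 1 and entry $(1-A)/(C-1)$ on every other class. Averaging over the validation set and differentiating gives the noise gradient
$$\frac{2C}{C-1}\,A'\,\big(A-(1-r)\big).$$
By (9), the flow increases the noise when $A>1-r$ and decreases it when $A<1-r$. By Lemma A.2(i), $A$ passes continuously and monotonically through $1-r$. The flow therefore converges to a point with $A=1-r$, which proves Proposition 4.5. ∎
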